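# Optimal Orders of Modified Losses for Heavy-Ball Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-ball momentum with step size $h$ is known to stay $O(h^2)$-close to the gradient flow of a modified loss that changes from step to step. The next term of backward error analysis is not a gradient, which raises the question: *is second order the best that a modified loss can achieve?* We show that the answer is yes if the Hessians of the modified losses are equicontinuous, and no if they are merely bounded. With bounded Hessians, the optimal order for full-batch momentum (GD+M) is exactly $3$. We then turn to stochastic momentum (SGD+M) with small additive gradient noise. For modified losses that depend only on recent batches, the optimal order is exactly $11/4$. Access to all past batches cannot raise it above $17/6$. The results hold under open nondegeneracy conditions, which we verify for a two-layer linear model.

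## 1 Introduction

Implicit regularization is often identified by finding a modified loss whose gradient flow tracks the optimizer. Ghosh et al. (2023) did this for heavy-ball momentum by letting the loss change at each step, and obtained a global error of $O(h^2)$. Later work reached higher orders with vector fields that are no longer gradients.

In this paper we determine how far the bound of Ghosh et al. can be improved in their own format. We use one loss per step, the same losses for all initial points, and Hessians bounded independently of $h$.

| Algorithm | Modified losses | Optimal order |
|---|---|---|
| (GD+M), (SGD+M) | bounded, equicontinuous Hessians | $2$ |
| (GD+M) | bounded Hessians | $3$ |
| (SGD+M) with noise | bounded Hessians, short memory | $11/4$ |
| (SGD+M) with noise | bounded Hessians, entire past | between $11/4$ and $17/6$ |

The lower bounds assume no formula for the modified loss and no expansion in $h$. The upper bounds come from adding ripples of height $h^2$ whose wavelength matches the step.

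## 2 Related literature

Barrett & Dherin (2021) introduced implicit gradient regularization (IGR) for gradient descent, and Smith et al. (2021) treated SGD. Kovachki & Stuart (2021) studied modified equations for momentum. Ghosh et al. (2023) gave the piecewise modified loss that is valid for every batch sequence.

The closest later works are Lyu et al. (2025) and Cattaneo & Shigida (2025). Both derive piecewise modified equations of arbitrary order. Cattaneo & Shigida also prove that momentum is exactly gradient *descent* on step-dependent losses, a fact we use below. They observe that the continuous modified equation is generally not a gradient beyond second order, and conclude that no smooth modified gradient *flow* has higher order. Theorem 4.1(c) proves this barrier for all families with equicontinuous Hessians. Theorem 4.1(a) shows that it fails for bounded Hessians.

Our construction borrows three ideas. Oscillating potentials change the effective velocity of a gradient flow (Abeyaratne et al., 1996; Menon, 2002). Oscillating vector fields generate Lie brackets (Kurzweil & Jarník, 1987; Sussmann & Liu, 1991). A defect can be split into positive pieces, each removed by one oscillation (Nash, 1954). Our lower bound adapts the commutator proof of the uncertainty principle. To our knowledge, the optimal orders $3$ and $11/4$ are new.

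## 3 Modified losses and closeness in the strong sense

Fix $\beta\in[0,1)$, a time $T>0$, and a closed ball $\mathcal X\subset\mathbb R^p$ of initial points. The full loss $E$ and the batch losses $E_k$ are smooth. Their values at the origin, and their derivatives of each positive order, are bounded uniformly in $k$. The algorithm is
$$x^{k+1}=x^k-h\nabla E_k(x^k)+\beta(x^k-x^{k-1}),\qquad x^{-1}=x^0 .$$
All statements are for sufficiently small $h$. The positive constants $c,C$ never depend on $h$ or $k$.

**Definition 3.1.** *Modified losses* are functions $U_k\in C^2(\mathbb R^p)$ that may depend on $h$ and on the batches, but not on $x^0$. Let $\tilde x'=-\nabla U_k(\tilde x)$ on $[kh,(k+1)h]$, with $\tilde x(0)=x^0$, and put
$$\mathrm{err}=\sup_{x^0\in\mathcal X}\ \max_{kh\le T}|\tilde x(kh)-x^k| .$$
The losses have *bounded sharpness* if $\|\nabla^2U_k\|_\infty\le K$ for a constant $K$ independent of $h$, $k$ and the random batches.

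This is the strong-sense closeness of Ghosh et al., taken uniformly over initial points. They obtain $\mathrm{err}=O(h^2)$ with
$$\hat E_k=G_k+\frac h4\Big(|\nabla G_k|^2+2\sum_{r<k}\beta^{k-r}|\nabla G_r|^2\Big),\qquad G_k=\sum_{r\le k}\beta^{k-r}E_r .$$

Lower bounds need some nondegeneracy, since in one dimension every vector field is a gradient.

**Definition 3.2.** A point is *twisted* if the symmetric matrices $\nabla^2E$ and $\nabla^3E[\nabla E]$ have no common eigenvector there. It is *cyclic* if no eigenvector of $\nabla^2E$ is orthogonal to $\nabla E$ there.

Both conditions are open. For $p\ge2$, they hold for generic values of the first three derivatives. We write $\Gamma$ for the set swept out from $\mathcal X$ by the gradient flow of $E$ up to time $T/(1-\beta)$.

## 4 Optimal order for heavy-ball accelerated gradient descent

**Theorem 4.1 (GD+M).** *Let $E_k=E$ for all $k$.*

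*(a) If $\mathcal X$ contains no critical point of $E$, there are smooth modified losses of bounded sharpness with*
$$\mathrm{err}\le Ch^3\log(1/h).$$
*They satisfy $U_k=\hat E_k+O(h^2)$ on bounded sets. For $\beta=0$ the logarithm can be omitted.*

*(b) If the interior of $\mathcal X$ contains a twisted point, all modified losses of bounded sharpness have $\mathrm{err}\ge ch^3$.*

*(c) If, in (b), the Hessians $\nabla^2U_k$ also have a modulus of continuity independent of $h$ and $k$, then $\mathrm{err}\ge ch^2$.*

**Remark 4.1.** By (c), the bound of Ghosh et al. is optimal among losses with uniformly bounded second and third derivatives. The losses in (a) keep their IGR term and add ripples, which the flow crosses a whole number of times per step. The quadratic effect of the ripples supplies the missing non-gradient term. Their linear effect cancels when their sign alternates between steps.

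### 4.1 The 2D linear model

Ghosh et al. illustrate their theory on a model that, up to scaling, is $E=\frac12r^2$ with $r=w_1w_2-a$. We cut it off outside a large ball. Here $\nabla E=r(w_2,w_1)$ and
$$\nabla^2E=\begin{pmatrix}w_2^2&w_1w_2+r\\w_1w_2+r&w_1^2\end{pmatrix},\qquad \nabla^3E[\nabla E]=2r\begin{pmatrix}w_1w_2&w_1^2+w_2^2\\w_1^2+w_2^2&w_1w_2\end{pmatrix}.$$
Suppose $r\ne0$ and $w_1^2\ne w_2^2$. The eigenvectors of the second matrix are $(1,\pm1)$, and neither is an eigenvector of the first. Also $\det(\nabla E,\nabla^2E\nabla E)=r^3(w_2^2-w_1^2)\ne0$. So the point is twisted and cyclic.

Gradient flow preserves $w_1^2-w_2^2$ and the sign of $r$. Our geometric hypotheses therefore hold for every $T$, on a small ball around any unbalanced point that is not a minimizer.

## 5 Optimal order in SGD with momentum

Call the batches *$\sigma$-close* if $\|\nabla^j(E_k-E)\|_\infty\le\sigma$ for $j=1,2,3$. Call them *$\sigma$-noisy* if they are surely $\sigma$-close and
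$$E_k(x)=L_k(x)+\zeta_k\cdot x .$$
Here the $L_k$ are deterministic, for example $L_k=E$. The $\zeta_k$ are i.i.d. with a fixed smooth, compactly supported density.

Modified losses are *causal* if $U_k$ depends on the noise only through $\zeta_0,\dots,\zeta_k$. They have *short memory* if it depends only on the $\zeta_l$ with $k-h^{-1/5}\le l\le k$. Truncating $\hat E_k$ to the last $O(\log(1/h))$ batches preserves its accuracy and gives it short memory.

**Theorem 5.1 (SGD+M).** *Let the batches be $\sigma$-noisy, with $\sigma$ below a threshold that depends only on $E,\mathcal X,T,\beta$.*

*(a) Suppose every point of $\Gamma$ is cyclic. For every $\gamma>0$ there are smooth short-memory modified losses of bounded sharpness with*
$$\mathbb P\big(\mathrm{err}\le h^{11/4-\gamma}\big)\ge1-h^2 .$$

*(b) Suppose the interior of $\mathcal X$ contains a twisted point. For each fixed $\eta\in(0,1]$, all short-memory modified losses of bounded sharpness satisfy*
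$$\mathbb P\big(\mathrm{err}\le\eta h^{11/4}\big)\le C\eta^2,$$
*where $C$ is independent of $\eta$.*

*(c) For causal modified losses, (b) holds with $17/6$ in place of $11/4$.*

**Remark 5.1.** The threshold for $\sigma$ does not depend on $K$. Arbitrarily weak noise therefore makes order $3$ impossible for causal losses, whatever the sharpness bound.

**Remark 5.2.** The exponent $11/4$ balances two errors. We align ripples with the Hessian eigenvectors on cells of size $\rho$. Each step then leaves a gradient error of size $h^3/\rho$, which later steps erase. It also leaves an error of size $h^3\rho$, which accumulates like a random walk to $h^{5/2}\rho$. The two sizes agree at $\rho=h^{1/4}$.

**Remark 5.3.** For small $\sigma$, Theorem 4.1(b) and (c) hold for every $\sigma$-close batch sequence. If $\mathcal X$ contains no critical point, every such sequence also admits losses of bounded sharpness with $\mathrm{err}=O(h^{5/2}\sqrt{\log(1/h)})$. Both claims are proved in the appendix.

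## 6 Conclusion

The second-order barrier for momentum is a consequence of the regularity imposed on the modified loss. Under bounded sharpness alone, the optimal order is $3$ for (GD+M), and $11/4$ for noisy (SGD+M) with short memory.

We have not determined the exact order for unlimited memory or for sampling from finitely many batches. We also do not know whether the logarithm in Theorem 4.1(a) is necessary. Our constants are not uniform as $\beta\to1$.

# Appendix

Section A removes the momentum variable and expands the local error. Section B proves the upper bounds. Section C proves an uncertainty inequality and the deterministic lower bounds. Section D proves the stochastic lower bounds.

"Uniformly smooth" means bounded, together with each derivative, independently of $h$ and $k$. Each argument uses only finitely many derivatives. We write $\operatorname{curl}Y=DY-DY^\top$.

## A Step maps and the local error

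The exact representation in the next proof is due to Cattaneo & Shigida (2025).

**Lemma A.1.** *There are $k_0=O(\log(1/h))$ and functions $V_k$ with uniformly smooth gradients such that $\Phi_k=\mathrm{id}-h\nabla V_k$ satisfies*
$$x^{k+1}=\Phi_k(x^k)+O(h^5).$$
*The function $V_k-E_k$ depends only on the preceding $k_0$ batches. In the full-batch case, $V_k$ is independent of $k$ for $k\ge k_0$. If $\beta=0$, then $k_0=0$. Finally,*
$$V_k=G_k+\frac h2\sum_{r<k}\beta^{k-r}|\nabla G_r|^2+O(h^2),\tag{1}$$
*on bounded sets for the values, and globally for each derivative.*

*Proof.* Put $\mathcal RV=(V-\frac h2|\nabla V|^2)\circ(\mathrm{id}-h\nabla V)^{-1}$. The chain rule gives $\nabla\mathcal RV=\nabla V\circ(\mathrm{id}-h\nabla V)^{-1}$. Define $\bar V_{-1}=0$ and $\bar V_k=E_k+\beta\mathcal R\bar V_{k-1}$. By induction, $x^{k+1}=x^k-h\nabla\bar V_k(x^k)$.

If $j\ge1$ and $\|\nabla V\|_{C^j}\le M$, then $\|\nabla\mathcal RV\|_{C^j}\le M+C_Mh$. So the recursion preserves the bound $M=(1+\sup_k\|\nabla E_k\|_{C^j})/(1-\beta)$. It also contracts differences of gradients in the supremum norm, by the factor $\beta(1+Ch)$.

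Let $V_k$ be the result of running the recursion from zero on the batches $\max(k-k_0,0),\dots,k$. A suitable $k_0$ gives $\nabla V_k-\nabla\bar V_k=O(h^4)$. Formula (1) follows from $\mathcal RV=V+\frac h2|\nabla V|^2+O(h^2)$. ∎

For $\sigma$-close batches, (1) gives
$$\nabla^jV_k=c_k\nabla^jE+O(\sigma)+O(h)\quad(j=1,2,3),\qquad c_k=\sum_{i\le k}\beta^i .\tag{2}$$
In particular, the iterates stay within $O(\sigma)+O(h)$ of $\Gamma$.

We now fix a step and drop its index. For a constant $\lambda\ge0$, put
$$W=(1+\lambda h^2)V+\tfrac h4|\nabla V|^2,\qquad f=-\nabla W,\qquad H=\nabla^2W,\qquad g=\nabla V .$$
By (1), $W=\hat E+O(h^2)$ on bounded sets. Let $\varphi_s$ be the flow of $f$. Taylor expansion, with $\nabla(g\cdot Hg)=\nabla^3V[g,g]+2H^2g+O(h)$, gives
$$\Phi=\varphi_h+h^3N,\qquad N=\lambda g-\tfrac1{12}\nabla(g\cdot Hg)-\tfrac16H^2g+O(h).\tag{3}$$
The field $N$ is uniformly smooth, and the expansion can be differentiated. Hence
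$$\operatorname{curl}N=-\tfrac16\big[\nabla^2V,\ \nabla^3V[g]\big]+O(h),\tag{4}$$
where the outer bracket is the matrix commutator.

Let $\phi_s$ be the gradient flow of $U=W+u$. The *local error* is $d=\phi_h-\Phi$. Bounded sharpness gives $D\phi_h=I+O(h)$, so Gronwall's inequality yields
$$\mathrm{err}\le C\sup_{x^0\in\mathcal X}\max_{nh\le T}\Big|\sum_{k<n}d_k(x^k)\Big|+Ch^4 .\tag{5}$$

Define $u_s=u\circ\varphi_s$, $Z_s=\varphi_{-s}\circ\phi_s$, $z=Z_h-\mathrm{id}$, and
$$R_s=-(D\varphi_s)^{-1}(\nabla u)\circ\varphi_s,\qquad P=\int_0^hs\,(\nabla u)\circ\varphi_s\,ds,\qquad Q=z-\int_0^hR_s\,ds .$$

**Lemma A.2.** *Suppose $|\nabla u|\le Ch$ and $|\nabla^2u|\le C$ on a fixed neighbourhood of a point. At that point,*
$$d=z-h^3N+O(h|z|),\qquad z=-\nabla\!\int_0^hu_s\,ds-2HP+Q+O(h^4),\tag{6}$$
$$|P|+|Q|\le Ch\int_0^h|\nabla u|\circ\varphi_s\,ds\le Ch^3 .\tag{7}$$
*If also $|\nabla^3u|\le C/h$, then*
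$$Q=\int_0^h\!\!\int_0^s\nabla^2u_s\,\nabla u_t\,dt\,ds+O(h^4).\tag{8}$$

*Proof.* The first formula follows from $\phi_h=\varphi_h\circ Z_h$. The second follows from
$$R_s=-(D\varphi_s^\top D\varphi_s)^{-1}\nabla u_s=-\nabla u_s-2sH(\nabla u)\circ\varphi_s+O(h^3).$$
We have $\partial_sZ_s=R_s\circ Z_s$, so $Q=\int_0^h(R_s\circ Z_s-R_s)\,ds$. Since $R_s$ is $C$-Lipschitz, Gronwall's inequality gives (7). For (8), insert $Z_s=\mathrm{id}+\int_0^sR_t\,dt+O(h^3)$ and expand, using $D^2R_s=O(1/h)$ and $DR_s=-\nabla^2u_s+O(h)$. ∎

## B Proofs of Theorems 4.1(a) and 5.1(a)

Write $\|u\|_{(j)}=\max_{i\le j}h^i\|\nabla^iu\|_\infty$. We write $u=O_h(a)$ if $\|u\|_{(j)}\le C_ja$ for each $j$.

Let $\Omega$ be a small compact neighbourhood of $\Gamma$. For small $\sigma$ it contains all iterates, and $|f|\ge c$ on it. At each point of $\Omega$ choose an orthonormal basis $\mathbf n_1,\dots,\mathbf n_p$ with $|\mathbf n_i\cdot f|\ge c/\sqrt p$. If $\Gamma$ is cyclic, then (2) and compactness allow us to take eigenbases of $H$, after decreasing $c$.

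**Lemma B.1 (Ripples).** *There are constants $\rho_0,\lambda>0$ such that, for each $\rho\in[h^{1/4},\rho_0]$, there are a compactly supported function $u=O_h(h^2)$ and a field $b$ with the following property. For $\varsigma=\pm1$ and $\|u'\|_{(3)}\le h^2$, the loss $U=W+\varsigma u+u'$ has*
$$d=\varsigma b-\nabla\!\int_0^hu'_s\,ds+O\big(h^4/\rho+h\|u'\|_{(3)}\big)\quad\text{on }\Omega .\tag{9}$$

*(i) If $\rho=\rho_0$, then $b=O_h(h^3)$ and $b\circ\Phi-b=O(h^4)$.*

*(ii) If $\rho=h^{1/4}$ and eigenbases are used, then $b=\nabla w+b'$, with $w=O_h(h^{15/4})$ and $b'=O_h(h^{13/4})$, both supported in a fixed bounded set.*

*Proof.* Take smooth functions $\chi_j(x)=\chi_0(x/\rho-j)$, $j\in\mathbb Z^p$, with compact supports and $\sum_j\chi_j^2=1$. Keep those whose support meets $\Omega$, and choose a point $x_j$ in the intersection.

Use the basis at $x_j$ and put $f_i=\mathbf n_i\cdot f(x_j)$. Let $\theta_{ji}(x)$ be the signed time that the flow takes from the hyperplane $x_j+\mathbf n_i^\perp$ to $x$. By transversality, this function is uniformly smooth on a ball of fixed radius, and
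$$\theta_{ji}\circ\varphi_s=\theta_{ji}+s,\qquad\nabla\theta_{ji}(x_j)=\mathbf n_i/f_i .$$

At $x_j$, the coordinates of $f$ in the basis $|\nabla\theta_{ji}|^2\nabla\theta_{ji}$, $i=1,\dots,p$, are $f_i^4$. For small $\rho_0$, they remain bounded below by a positive constant near $\operatorname{supp}\chi_j$. By (3), $-N$ equals $\lambda f$ plus a field bounded independently of $\lambda$, once $h$ is small. For large $\lambda$, all coordinates of $-N$ are therefore at least $1$. Their square roots $\alpha_{ji}$ are uniformly smooth. Writing $\nu=(j,i)$ and $a_\nu=\chi_j\alpha_{ji}$, we get
$$\sum_\nu a_\nu^2|\nabla\theta_\nu|^2\nabla\theta_\nu=-N\quad\text{on }\Omega .$$

Choose bounded positive integers $m_\nu$ that are distinct whenever the supports of the $a_\nu$ meet. Set
$$u=\sum_\nu u_\nu,\qquad u_\nu=\frac{h^2a_\nu}{\sqrt2\,\pi m_\nu}\cos\frac{2\pi m_\nu\theta_\nu}h .$$
Put $C_\nu(s)=\cos(2\pi m_\nu(\theta_\nu+s)/h)$. For $0\le s\le h$ we have $a_\nu\circ\varphi_s=a_\nu+O_h(h/\rho)$. Hence $\int_0^hu_s\,ds=O_h(h^4/\rho)$, and
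$$\nabla^2u_{\nu,s}=-2\sqrt2\,\pi m_\nu a_\nu C_\nu(s)\nabla\theta_\nu\nabla\theta_\nu^\top+O(h/\rho),$$
$$\int_0^s\nabla u_{\nu,t}\,dt=\frac{h^2a_\nu}{\sqrt2\,\pi m_\nu}\big(C_\nu(s)-C_\nu(0)\big)\nabla\theta_\nu+O(h^3/\rho).$$

Insert these into (8). The leading cross terms integrate to zero because their harmonics differ. For either sign $\varsigma$, the diagonal terms give
$$Q=-h^3\sum_\nu a_\nu^2|\nabla\theta_\nu|^2\nabla\theta_\nu+O(h^4/\rho)=h^3N+O(h^4/\rho)\quad\text{on }\Omega.$$
Adding $u'$ changes $P$ and the integral in (8) by $O(h\|u'\|_{(3)})$. So (6) gives (9), with
$$b=-\nabla\!\int_0^hu_s\,ds-2H\int_0^hs\,\nabla u_s\,ds .$$

For (i), $\int_0^h(a_\nu\circ\varphi_s)e^{2\pi im_\nu s/h}ds$ is $h^2$ times a uniformly smooth function. Thus $b=h^3\sum_\nu\operatorname{Re}(b_\nu e^{2\pi im_\nu\theta_\nu/h})$ with uniformly smooth $b_\nu$. The claim follows from $\theta_\nu\circ\Phi=\theta_\nu+h+O(h^3)$.

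For (ii), let $\kappa_\nu$ be the eigenvalue of $H(x_j)$ on $\mathbf n_i$. Then $(H-\kappa_\nu)\nabla u_{\nu,s}=O_h(h\rho+h^2/\rho)$. Take $w=-\sum_\nu\int_0^h(1+2\kappa_\nu s)u_{\nu,s}\,ds$. ∎

**Proof of Theorem 4.1(a).** For $k<k_0$ take $U_k=W_k$, so that $d_k=O(h^3)$. For $k\ge k_0$ the step map is fixed, and we take $U_k=W+(-1)^ku$ with $\rho=\rho_0$. By Lemma B.1(i),
$$d_k(x^k)=O(h^3),\qquad d_k(x^k)+d_{k+1}(x^{k+1})=O(h^4).$$
Now (5) gives $\mathrm{err}\le C(k_0+1)h^3$. ∎

**Proof of the upper bound in Remark 5.3.** Take $U_k=W_k+\varsigma_ku_k$, with $\rho=\rho_0$ and independent uniform signs. The sums $\sum_{k<n}\varsigma_kb_k(x^k)$ are $C$-Lipschitz in $x^0$. Hoeffding's inequality on an $h^3$-net of $\mathcal X$ bounds them all by $Ch^{5/2}\sqrt{\log(1/h)}$, with probability at least $1-h^3$. Apply (5). ∎

**Proof of Theorem 5.1(a).** We may assume $\gamma<1/2$. Use Lemma B.1(ii) with independent uniform signs $\varsigma_k$. The same Hoeffding argument, conditional on the noise, shows that
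$$\sup_{x^0,n}\Big|\sum_{k<n}\varsigma_kb_k'(x^k)\Big|\le Ch^{11/4}\sqrt{\log(1/h)}$$
with probability at least $1-h^3$. We choose $u'$ to erase the gradient errors $\varsigma_k\nabla w_k$.

*Construction.* Let $J=\lceil h^{-\gamma/(p+3)}\rceil$. Split each $\varsigma_kw_k$ by a partition of unity at scale $h$. There are $O(h^{-p-1})$ pieces in all. Consider a piece $\varpi$ created at step $k$ and centred at $y$, and put $v_l=-\nabla V_l(y)$. Define $\varpi_{k+1}(x+hv_k)=\varpi(x)$. For $k<l\le k+J$, define
$$\psi_l(x)=\frac1h\int_0^1\varpi_l(x-shv_l)\,ds,\qquad\varpi_{l+1}(x+hv_l)=\varpi_l(x)-\int_0^h\psi_l(x+sv_l)\,ds .$$
After these steps the piece is retired. Let $u_l'$ be the sum of the $\psi_l$ over all active pieces. Then $U_l=W_l+\varsigma_lu_l+u'_l$ has memory $J+k_0\le h^{-1/5}$.

Each update multiplies the modulus of the Fourier transform at frequency $\xi/h$ by
$$1-\operatorname{sinc}^2(\xi\cdot v_l/2)\in[0,1],\qquad\operatorname{sinc}t=\frac{\sin t}{t}.$$
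Fourier inversion therefore gives $\varpi_l=O_h(h^{15/4})$. The support of $\varpi_l$ lies within $CJh$ of $y$, so at most $CJ^{p+1}$ active pieces meet any point. Hence $\|u'_l\|_{(3)}\le CJ^{p+1}h^{11/4}\le h^2$. In particular, the sharpness is bounded.

*Retired pieces.* Given the past, $v_l$ is a bounded translate of $-\zeta_l$. For small $|\xi|$, the factor $\operatorname{sinc}^2(\xi\cdot v_l/2)$ is at least $1/2$. For the remaining $\xi$, the variable $\xi\cdot v_l/2$ has density at most $C/|\xi|$ on an interval of length $C|\xi|$. With probability at least $1/2$, it then lies a fixed distance from $\pi\mathbb Z$. In both cases,
$$\mathbb E\big[\operatorname{sinc}^2(\xi\cdot v_l/2)\mid\text{past}\big]\ge c(1+|\xi|)^{-2}.$$
Consequently, for every $M$,
$$\mathbb E\|\nabla\varpi_{k+J+1}\|_\infty\le C_M\int(1+|\xi|)^{-M}e^{-cJ/(1+|\xi|)^2}d\xi .$$
Splitting at $|\xi|=J^{1/4}$ and taking $M$ large makes this smaller than any prescribed power of $h$. By Markov's inequality and a union bound, with probability at least $1-h^3$ all retired pieces have gradient at most $h^{p+4}$.

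*Summation.* Within $CJh$ of $y$, we have $\varphi_s(x)=x+sv_l+O(Jh^2)$ and $D\varphi_s=I+O(h)$ at step $l$. So a piece contributes
$$\nabla\varpi_{l+1}(x^{l+1})-\nabla\varpi_l(x^l)+O(Jh^{15/4})$$
to the leading terms of (9) at step $l$. This includes $l=k$ if we set $\varpi_k=0$. All terms vanish unless $|x^l-y|\le CJh$.

These contributions telescope. In any partial sum, active pieces leave $O(J^{p+1}h^{11/4})$ and retired pieces leave $O(h^3)$. All remainders, including those in (9), add up to $O(J^{p+2}h^{11/4})$.

By (5), $\mathrm{err}\le h^{11/4-\gamma}$ with probability at least $1-2h^3$. By Fubini's theorem, some fixed sequence of signs has the same guarantee. ∎

## C Proofs of Theorem 4.1(b) and (c)

In this section $\lambda=0$, the batches are any $\sigma$-close sequence, and the $U_k$ are any losses of bounded sharpness. The norm $\|\cdot\|$ and the product $\langle\cdot,\cdot\rangle$ are those of $L^2(\mathbb R^p)$.

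Let $\mathcal D$ be a small ball centred at a twisted point $x_*$, with $4\mathcal D\subset\mathcal X$. Its radius and $\sigma$ will be chosen independently of $K$. Let $\chi$ be a smooth cutoff supported inside $\mathcal D$ and equal to $1$ on $\frac12\mathcal D$.

Put $\Psi_k=\Phi_{k-1}\circ\dots\circ\Phi_0$. Choose a small constant $t_0\le T$ and put $n=\lfloor t_0/h\rfloor$, so that $\Psi_k(\mathcal X)\supset3\mathcal D$ for $k\le n$. Define the error field by $e_k(\Psi_k(x^0))=\tilde x(kh)-\Psi_k(x^0)$. Then $|e_k|\le\mathrm{err}+Ch^4$, and
$$e_{k+1}\circ\Phi_k=e_k+d_k+O(h|e_k|).\tag{10}$$

Let $h^3\le\epsilon\le h^2$. Constants below are independent of $\epsilon$. Call a step *accurate* if $|d|\le5\epsilon$ on $3\mathcal D$. If $\mathrm{err}\le\epsilon$, all steps $k<n$ are accurate.

Since $\phi_h-\mathrm{id}=-h\nabla U+O(h^2|\nabla U|)$, an accurate step has $|\nabla u|\le Ch$ on $3\mathcal D$, where $u=U-W$. So Lemma A.2 applies on $2\mathcal D$. With $S=-2HP+Q=O(h^3)$, it gives
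$$d=-\nabla\!\int_0^hu_s\,ds+S-h^3N+O(h\epsilon),\tag{11}$$
$$z,\quad\int_0^hR_s\,ds,\quad\nabla\!\int_0^hu_s\,ds,\quad\int_0^h(\nabla u)\circ\varphi_s\,ds\quad\text{are all }O(\epsilon).\tag{12}$$
We measure the perturbation by $Y=\chi\nabla u/h$.

**Lemma C.1 (A perturbation is necessary).** *If $\mathrm{err}\le\epsilon$, then $\displaystyle\frac\epsilon{h^2}+\frac1n\sum_{k<n}\|Y_k\|\ge c$.*

*Proof.* Commuting symmetric matrices share an eigenvector. By twistedness, (2) and (4), some entry $(\operatorname{curl}N_k)_{ij}$ has a fixed sign and is bounded away from zero on $\mathcal D$, for all $k$.

Take a bump function $\psi$ supported in $\frac14\mathcal D$. Let $X$ have components $X_i=\partial_j\psi$ and $X_j=-\partial_i\psi$, and no others. Then $\operatorname{div}X=0$, and a suitable sign of $\psi$ gives $\langle N_k,X\rangle\ge c$.

Testing (10) against $X$ and summing gives $\sum_{k<n}\langle d_k,X\rangle=O(\epsilon)$. In (11), the gradient is orthogonal to $X$, and (7) gives $|\langle S_k,X\rangle|\le Ch^3\|Y_k\|$. Hence $cnh^3\le C\epsilon+Ch^3\sum_k\|Y_k\|$. ∎

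**Proof of Theorem 4.1(c).** Assume $\mathrm{err}\le h^2$ and take $\epsilon=\max(\mathrm{err},h^3)$. Taylor expansion over distance $\sqrt h$, with $\nabla u=O(h)$ and equicontinuity, gives $\nabla^2u=o(1)$ on $2\mathcal D$. The last estimate in (12) then gives $\|Y_k\|\le C\epsilon/h^2+o(1)$. Lemma C.1 forces $\epsilon\ge ch^2$. ∎

For merely bounded Hessians we need weak estimates. Write $F=O_w(a)$ if $F=F_0+h\sum_i\partial_iF_i$ near $\mathcal D$, with $F_0,\dots,F_p=O(a)$. This class is preserved by multiplication by uniformly smooth functions, and by composition with $\varphi_s$ for $|s|\le h$. Let $\mathsf TF=F\circ\varphi_h$.

**Lemma C.2.** *At an accurate step,*
$$(\mathsf T-1)\nabla u=O_w(\epsilon/h),\qquad(f\cdot\nabla)S=-2hH\nabla u+O_w(\epsilon),\qquad(\mathsf T-1)S=O_w(h\epsilon).$$

*Proof.* A flow preserves its own vector field. Applying this to $\phi_h=\varphi_h\circ Z_h$ gives the exact identity
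$$DZ_h\,(f+R_0)=(f+R_h)\circ Z_h .$$
Thus $(f\cdot\nabla)z=R_h-R_0-Dz\,R_0+O(\epsilon)$. Moreover,
$$Dz\,R_0=\sum_i\partial_i(zR_0^i)-z\operatorname{div}R_0=O_w(\epsilon).$$
Therefore
$$(f\cdot\nabla)z=R_h-R_0+O_w(\epsilon).\tag{13}$$
The left side is $O_w(\epsilon/h)$ by (12). Since $R_h-R_0=-(\mathsf T-1)\nabla u+O(h^2)$, the first claim follows.

Next, $\partial_sR_s=(f\cdot\nabla)R_s-Df\,R_s$. Integrating and using (12) gives $(f\cdot\nabla)\int_0^hR_s\,ds=R_h-R_0+O(\epsilon)$. Subtracting this from (13) gives $(f\cdot\nabla)Q=O_w(\epsilon)$. Integration by parts in $s$ gives
$$(f\cdot\nabla)P=h\mathsf T\nabla u-\int_0^h(\nabla u)\circ\varphi_s\,ds=h\nabla u+O_w(\epsilon).$$
This proves the second claim. For the third, integrate the second along the flow for time $h$ and use (12). ∎

A *filter* is a Fourier multiplier with symbol $m(h\xi)$, where $m\in C_c^\infty$ is fixed. Its kernel is a Schwartz function rescaled to length $h$. We use two properties of a filter $\mathcal K$.

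- If $F=O_w(a)$, then $\|\mathcal K(\chi F)\|\le Ca$.
- By Schur's test on the kernel, $\mathcal K$ commutes up to $O(h)$ in operator norm with uniformly smooth coefficients, with $hf\cdot\nabla$, and with composition by $\varphi_h$ or $\Phi$.

For $\Lambda>1$, let $\Pi$ be a filter with an even symbol taking values in $[0,1]$. Let this symbol equal $1$ for $1/\Lambda\le h|\xi|\le\Lambda$ and vanish near zero. Define
$$\mathcal C=\Pi\,h\operatorname{curl},\qquad\delta=\mathcal C(\chi d).$$
At an accurate step, (11) and (12) give $\delta=\mathcal C(\chi S)+O(h\epsilon)$ in $L^2$. With Lemma C.2, this yields
$$\|\delta\|\le C_\Lambda h^3,\qquad\|(\mathsf T-1)\delta\|\le C_\Lambda h\epsilon .\tag{14}$$

**Lemma C.3.** *At an accurate step,*
$$\|Y\|\le\frac C\Lambda+C_\Lambda\Big(\frac{\epsilon(\|\delta\|+h\epsilon)}{h^6}\Big)^{1/2},$$
*where the first constant is independent of $\Lambda$.*

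*Proof.* Put $\Delta=\epsilon/h^2$ and $\mu=(\|\delta\|+h\epsilon)/h^3$, so that $h\le\Delta\le\mu\le C_\Lambda$. In Steps 1–3, constants may depend on $\Lambda$ and remainders are in $L^2$.

*Step 1: a scalar potential.* Let $q=\Pi(h^2\operatorname{div}\nabla)^{-1}h\operatorname{div}Y$. This is a filter applied to $Y$. Since $h\operatorname{curl}Y=O(h)$, and by Lemma C.2,
$$q=O(1),\qquad h\nabla q=\Pi Y+O(h),\qquad a:=(\mathsf T-1)q=O(\Delta).$$
The same bounds hold after applying any fixed number of the operators $h\partial_i$.

Put $B_0q=h^2\operatorname{curl}(H\nabla q)$. The second claim of Lemma C.2 gives
$$B_0q=\mathcal C(HY)+O(h)=-\tfrac12h^{-3}(hf\cdot\nabla)\mathcal C(\chi S)+O(\Delta).$$
The frequencies of $\mathcal C(\chi S)$ are $O(1/h)$, so $\|B_0q\|\le C\mu$.

*Step 2: the commutator.* Let $B_1=[f\cdot\nabla,B_0]$. Both $B_0$ and $B_1$ are $h^2$ times second-order operators with real, uniformly smooth coefficients. Expanding the conjugation of $B_0$ by the flow gives
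$$hB_1\mathsf Tq=\mathsf TB_0q-B_0\mathsf Tq+O(h^2)=(\mathsf T-1)B_0q-B_0a+O(h^2).$$
Take the product with $B_1q$:
$$h\|B_1q\|^2=\langle B_0q,(\mathsf T^*-1)B_1q\rangle-\langle B_0a,B_1q\rangle+O(h\Delta).$$
Since $\mathsf T^*=\mathsf T^{-1}+O(h)$ and $(\mathsf T-1)B_1q=B_1a+O(h)$, the first term is $O(\mu\Delta)$.

For the second term, move all derivatives onto $q$ in both $\langle B_0a,B_1q\rangle$ and $\langle B_1a,B_0q\rangle$. The fourth-order terms coincide, so the two products differ by $O(h\Delta)$. The latter product is $O(\mu\Delta)$. Thus
$$\|B_1q\|^2\le C\mu\Delta/h .$$

*Step 3: ellipticity.* Write $\xi\wedge\xi'=\xi\xi'^\top-\xi'\xi^\top$. Since $[f\cdot\nabla,\partial_j]=(H\nabla)_j$, the principal symbols of $B_0$ and $B_1$ are, up to sign,
$$H\xi\wedge\xi\qquad\text{and}\qquad\big(H^2+(f\cdot\nabla)H\big)\xi\wedge\xi .$$
Evaluate them at $x_*$ and set the errors in (2) to zero. They then vanish together at some $\xi\ne0$ only if $\xi$ is a common eigenvector of $\nabla^2E$ and $\nabla^3E[\nabla E]$. There is no such vector. By Plancherel's theorem, the two frozen operators control $\|h^2\nabla^2q\|$, with a constant independent of $K$ and $\Lambda$.

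Outside $\mathcal D$, $h^2\nabla^2q=O(h)$ by the commutator property of filters. Inside $\mathcal D$, the change of coefficients can be absorbed if the radius and $\sigma$ are small. Hence
$$\|\Pi Y\|\le C\big(\|B_0q\|+\|B_1q\|+h\big)\le C(\mu\Delta/h)^{1/2}.$$

*Step 4: the remaining frequencies.* Here constants are independent of $\Lambda$. Since $\|hDY\|\le C$, the part of $Y$ with $h|\xi|\ge\Lambda$ has norm at most $C/\Lambda$.

By (12), $\|\int_0^1Y\circ\varphi_{sh}\,ds\|\le C\Delta$. Suppose $\|F\|=1$ and the frequencies of $F$ satisfy $h|\xi|\le1/\Lambda$. A change of variables gives $\langle Y\circ\varphi_{sh}-Y,F\rangle=O(h+1/\Lambda)$. So the low-frequency part of $Y$ has norm at most $C(\Delta+1/\Lambda)$. Adding the three parts proves the lemma. ∎

Combine Lemmas C.1 and C.3, and fix $\Lambda$ large. For $\epsilon\le h^{11/4}$, both $\epsilon/h^2$ and $\epsilon^2/h^5$ tend to zero. Jensen's inequality then gives the following.

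**Corollary C.4 (Uncertainty inequality).** *If $\mathrm{err}\le\epsilon$ and $h^3\le\epsilon\le h^{11/4}$, then*
$$\epsilon\cdot\frac1n\sum_{k<n}\|\delta_k\|\ge ch^6 .$$

**Proof of Theorem 4.1(b).** Assume $\mathrm{err}\le h^3$ and take $\epsilon=h^3$. By (10), $\|\delta_k\|\le C(\mathrm{err}+h^4)$. Corollary C.4 gives $\mathrm{err}\ge ch^3$. ∎

## D Proofs of Theorem 5.1(b) and (c)

We show that the errors $\delta_k$ of different steps cannot cancel efficiently. Put $J=\lfloor h^{-1/5}\rfloor$. For (b), take $\epsilon=\eta h^{11/4}$ and $\ell=2J$. For (c), take $\epsilon=\eta h^{17/6}$ and $\ell=0$. In both cases $(\ell+1)h^3\le\epsilon$ for small $h$.

Let $\mathcal G_k$ be the event that the error up to step $k$ is at most $\epsilon$. It is certain for $k\le0$, and is determined by the $\zeta_l$ with $l<k$. Redefine $\delta_k$ as zero unless step $k$ is accurate and $\mathcal G_{k-\ell}$ holds. Then (14) always holds. Put
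$$M_k^2=\mathbb E\|\delta_k\|^2,\qquad M^2=\frac1n\sum_{k<n}M_k^2 .$$
Corollary C.4 gives
$$\mathbb P(\mathrm{err}\le\epsilon)\le C\epsilon M/h^6 .\tag{15}$$

Let $\mathsf P_kF=|\det D\Phi_k^{-1}|^{1/2}F\circ\Phi_k^{-1}$, which is unitary. Define $\omega_0=0$ and $\omega_{k+1}=\mathsf P_k(\omega_k+\delta_k)$.

While the error is at most $\epsilon$, (10) shows that $\mathcal C(\chi e_k)$ satisfies the same recursion, up to $O(h\epsilon)$ per step. So $\|\omega_k\|\le C\epsilon$ on $\mathcal G_k$. After the last such $k$, at most $\ell+1$ further increments are nonzero. Hence $\|\omega_k\|\le C\epsilon$ always. Expanding $\|\omega_{k+1}\|^2$ and summing gives
$$M^2\le Ch\epsilon^2+\frac2n\sum_{k<n}\big|\mathbb E\langle\omega_k,\delta_k\rangle\big| .\tag{16}$$

**Lemma D.1.** *Let the field $F$ depend only on the $\zeta_l$ with $l<k$, and let $h^{2/3}\le\tau\le\frac12$. Then*
$$\mathbb E|\langle F,\delta_k\rangle|\le C\big(\mathbb E\|F\|^2\big)^{1/2}\Big(\sqrt\tau\,M_k+\frac{h\epsilon}{\sqrt\tau}\Big).$$

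*Proof.* Projecting $F$ onto the frequency support of $\Pi$ does not change the product. We may therefore write $F=\operatorname{div}\nabla F'$, entrywise, with $\|F'\|\le Ch^2\|F\|$.

Let $\mathsf S_tF=|\det D\varphi_t|^{1/2}F\circ\varphi_t$ be the unitary group of step $k$. Let $\mathbb E_k$ average over $\zeta_k$ alone. By Lemma A.1, the map $\zeta_k\mapsto(\varphi_t(x)-x)/t$ has derivative $-I+O(|t|+h)$ and bounded higher derivatives. So there is a constant $t_1$ such that, for $0<|t|\le t_1$,
$$\mathbb E_k\mathsf S_tF(x)=\int F(x+tv)\varrho_{t,x}(v)\,dv ,$$
with $\varrho_{t,x}$ bounded in $C^2$ and supported in a fixed ball. Two integrations by parts give $\|\mathbb E_k\mathsf S_tF\|\le C(h/t)^2\|F\|$.

Put $r=1-\tau$. Expanding the resolvent gives
$$\mathbb E_k\|(1-r\mathsf S_h^*)^{-1}F\|^2=\frac1{1-r^2}\sum_{j\in\mathbb Z}r^{|j|}\langle\mathbb E_k\mathsf S_{jh}F,F\rangle\le\frac C\tau\|F\|^2 .$$
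Indeed, the terms with $0<|j|h\le t_1$ are $O(j^{-2})\|F\|^2$, and the remaining tail is exponentially small.

By (14), $\|(1-r\mathsf S_h)\delta_k\|\le\tau\|\delta_k\|+Ch\epsilon$. Now apply the Cauchy–Schwarz inequality to
$$\langle F,\delta_k\rangle=\big\langle(1-r\mathsf S_h^*)^{-1}F,\ (1-r\mathsf S_h)\delta_k\big\rangle.\qquad∎$$

**Proof of Theorem 5.1(c).** Take $F=\omega_k$ and $\tau=h^{2/3}$. Then (16) gives $M^2\le Ch^{1/3}\epsilon M+Ch^{2/3}\epsilon^2$, so $M\le Ch^{1/3}\epsilon$. By (15),
$$\mathbb P(\mathrm{err}\le\epsilon)\le C\epsilon^2/h^{17/3}=C\eta^2.\qquad∎$$

**Proof of Theorem 5.1(b).** Split $\omega_k$ into a recent part, coming from the last $2J$ increments, and an old part.

The recent part has root mean square norm at most $\sum_{k-2J\le l<k}M_l$. Apply Lemma D.1 with $\tau=h^{1/2}$, and then Cauchy–Schwarz in $k$. The contribution of this part to (16) is at most
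$$CJh^{1/4}M(M+h^{1/2}\epsilon).$$

The old part is present only for $k\ge2J$. With $\Xi=\Phi_{k-1}\circ\dots\circ\Phi_{k-2J}$, its product with $\delta_k$ is
$$\big\langle\omega_{k-2J},\ |\det D\Xi|^{1/2}\,\delta_k\circ\Xi\big\rangle .$$
Let $\Xi'=\mathrm{id}-h\sum_{l=k-2J}^{k-1}\nabla G_l$. Then $\Xi-\Xi'=O(J^2h^2)$, and both maps have derivative $I+O(Jh)$. Also $\|D\delta_k\|\le C\|\delta_k\|/h$. Replacing $\Xi$ by $\Xi'$ and dropping the determinant therefore costs at most $CJ^2h\,\epsilon\|\delta_k\|$.

Consider the variables $\zeta_l$ with $k-2J\le l<k-J$. They do not affect $\omega_{k-2J}$. They do not affect $\delta_k$ either, because of short memory, the bound $k_0\le J$, and the delay $\ell=2J$. They enter $\Xi'$ only through the translation $-h\sum_lc_{k-1-l}\zeta_l$, whose coefficients lie in $[1,1/(1-\beta)]$.

Averaging over these variables multiplies the Fourier transform of $\delta_k$ by a product of $J$ characteristic functions. Their arguments lie in a fixed compact set away from zero. Since the noise has a density, the product has modulus at most $e^{-cJ}$. So the old parts contribute at most
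$$C(J^2h+e^{-cJ})\epsilon M\le Ch^{1/2}\epsilon M$$
to (16).

Since $Jh^{1/4}\le h^{1/20}$, inequality (16) becomes
$$M^2\le Ch\epsilon^2+Ch^{1/2}\epsilon M+Ch^{1/20}M^2 .$$
Thus $M\le Ch^{1/2}\epsilon$. By (15),
$$\mathbb P(\mathrm{err}\le\epsilon)\le C\epsilon^2/h^{11/2}=C\eta^2.\qquad∎$$
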